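# MATRIX-FREE NEWTON STEPS WITH HIGH-ORDER ACCURACY AT FIRST-ORDER COST FOR POSITIVE REAL JACOBIANS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A matrix-free Newton solver can use a cheap one-sided difference for its Krylov vectors and a more accurate difference at each restart. This can fail when the error of the cheap formula exceeds the smallest singular value of the Jacobian. We ask how often the accurate formula is then needed. We assume that the Jacobian is positive real, that a convex enclosure of its field of values is known, and that vector operations are exact. We construct an iteration which attains the limiting accuracy of a difference formula of any fixed order with asymptotically one function evaluation per step. Its cost matches, including the leading constant, the worst-case lower bound for deterministic methods with exact products in high dimension. For every enclosure we also determine, up to an absolute constant, the least possible number of accurate products.

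KEY WORDS: approximate Jacobian; finite difference; iterative linear solver; restarting; field of values; optimal convergence

## 1. INTRODUCTION

Each Newton iteration for $F(u)=0$ requires an approximate solution of $J\delta=b$, where $J=F'(u)$ and $b=-F(u)$. A matrix-free solver replaces the products $Jv$ by difference quotients. If $F$ is evaluated with error $\varepsilon$, the one-sided quotient costs one evaluation and has error $O(\varepsilon^{1/2})$. The centred quotient costs two and has error $O(\varepsilon^{2/3})$.

Turner and Walker [1] and Choquet and Erhel [2] reserve the accurate formula for the residual at each restart of GMRES. In the experiments of Reference 2, the first-order, mixed and fully centred versions take 861, 891 and 1691 evaluations, and the last two reach similar residuals. The mixed version has a limit, however. Suppose that $J=dI$ and that the cheap product may have error $2d\|v\|$. It may then return $-dv$, and every cycle doubles the residual, even with exact restarts. For an implicit time step, $1/d$ plays the role of the CFL number. Must we pay for the accurate formula at every iteration once the time step is large enough?

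We show that we need not. Let $J=dI+G$, where the field of values of $G$ lies in a known, normalized convex subset $S$ of the right half-plane containing $0$. Let $\phi(s)$ be the Green function of $S$ at $-s$, and put $g=\phi(d)$. With exact products, the worst-case cost of reaching a small relative residual $\xi$ is asymptotically $g^{-1}\log(1/\xi)$. Our results are as follows.

* Fix an order $p$ and $\theta>0$. For smooth $F$, if $d$, $\xi$ and $\varepsilon^{p/(p+1)}/(d\xi)$ are small enough, then $(1+\theta)g^{-1}\log(1/\xi)$ evaluations of $F$ suffice. This allows $d\ll\varepsilon^{1/2}$.
* If the cheap products have a small error $\sigma\geqslant d$, a fraction of order $\phi(\sigma)$ of accurate products is sufficient. For deterministic methods in high dimension, the corresponding number of accurate products is also necessary. The fraction does not depend on $d$.
* With several levels of accuracy, a nearly optimal number of products needs only a bounded number of correct digits on average, provided that $g$ is small and $\xi\geqslant e^{-1/g}$.

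Several earlier methods mix accuracies. Relaxation strategies [3,4] let the error grow as the residual falls, but they begin with accurate products. Reliable updates [5,6] refresh the residual without restarting, as we do. Croci and Rosilho de Souza [7] make one or two accurate evaluations per Runge–Kutta–Chebyshev step and apply cheap ones to differences. They prove that the order of the time integrator is preserved.

The closest complexity result known to us is the gradient sliding method of Kovalev *et al.* [8], with the lower bound of Arjevani and Shamir [9]. It gives the orders in our second result for symmetric problems and for general monotone problems. There the cheap operator must be a fixed convex gradient or monotone map, and the counts hold up to constant factors. Since the centred formula only doubles the work, such bounds cannot decide our question. Here we obtain the leading constant, for arbitrary bounded errors and every convex enclosure.

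Our construction uses three classical ideas: stationary iterations defined by conformal maps [10], extrapolation of slow components as in multirate integration [11], and the small-gain argument of control theory. The new step is to match the extrapolation with a damping which suppresses the cheap errors and costs an arbitrarily small part of the convergence rate.

Section 2 defines the iteration and Section 3 proves the upper and lower bounds. Section 4 derives the three results above, and Section 5 discusses their scope. Vector norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

## 2. NUMERICAL METHOD

### 2.1. The class of Jacobians

Let $S\subset\mathbb C$ be compact, convex and symmetric about the real axis, with

$$0\in S\subset\{\operatorname{Re}z\geqslant0\},\qquad \max_{z\in S}|z|=1 .$$

For $d>0$, let $\mathcal J(S,d)$ be the class of real matrices $J=dI+G$ such that $v^*Gv\in S$ for all complex unit vectors $v$. After scaling, every matrix with positive definite symmetric part belongs to such a class. In particular $\|J^{-1}\|\leqslant1/d$. We write $x_*=J^{-1}b$.

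*Definition 1*

A product of accuracy $\sigma$, applied to $v$, returns any vector $q$ with $\|q-Jv\|\leqslant\sigma\|v\|$. The error may depend arbitrarily on $v$ and on earlier products. All other operations are exact.

Let $\psi$ map $|w|>1$ conformally onto $\mathbb C\setminus S$, with $\psi(\infty)=\infty$ and $\psi'(\infty)<0$. The Green function is given by $g_S(\psi(w))=\log|w|$, with $g_S=0$ on $S$. We set

$$r(t)=-\psi(e^t),\qquad \phi(s)=r^{-1}(s)=g_S(-s),\qquad g=\phi(d).$$

For $S=[0,1]$, which corresponds to diffusion, $\phi(s)=2\operatorname{arsinh}\sqrt s$. For the disc $|z-\frac12|\leqslant\frac12$, which corresponds to scalar upwind advection, $\phi(s)=\log(1+2s)$. With exact products, GMRES has relative residual at most $Ce^{-gn}$ after $n$ steps [12].

*Lemma 1*

(a) The function $r$ is increasing and convex, $r(0+)=0$, and $r(t)\geqslant t^2/4$. Thus $\phi$ is concave and $\phi(s)\leqslant2\sqrt s$. Moreover, $r(\lambda t)\geqslant\frac12\lambda^2r(t)$ for $\lambda,t\in(0,1]$.

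(b) For $0<t\leqslant1$ and $|w|>1$,
$$|\psi(w)|\leqslant Cr(t)\,(1+|w-1|/t)^3 .$$

(c) For $\eta>0$ and $|w|>1$,
$$\operatorname{dist}\big((1+\eta)\psi(w),S\big)\geqslant\eta\,r(\log|w|).$$

*Proof.* We use the classical convexity criterion [13]: the function $T(w)=1+w\psi''(w)/\psi'(w)$ has positive real part, and the sublevel sets of $g_S$ are convex.

(a) Since $T=1+O(w^{-2})$, the Schwarz lemma gives $|(T-1)/(T+1)|\leqslant|w|^{-2}$. Hence

$$0<r''(t)/r'(t)=T(e^t)\leqslant\coth t .$$

It follows that $r$ is convex and that $r'(t)/\sinh t$ is non-increasing. So is $r(t)/(\cosh t-1)$. Its limit is twice the capacity of $S$, which is at least $\frac12$ because $S$ contains a unit segment. This proves (a). It also gives $r'(t)\leqslant r(t)\coth(t/2)\leqslant3r(t)/t$ for $t\leqslant1$.

(b) The Herglotz representation of $T$ gives a probability measure $\mu_0$ on the unit circle such that

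$$\psi'(w)=\psi'(\infty)\exp\Big(2\int\log(1-a/w)\,d\mu_0(a)\Big).$$

Since $|e^t-a|\geqslant t$, we obtain

$$|\psi'(w)|\leqslant e^2|\psi'(e^t)|\,(1+|w-e^t|/t)^2\leqslant C\,\frac{r(t)}t\,(1+|w-e^t|/t)^2 .$$

Integrate from $e^t$ to $w$, first radially and then along a circle. This path has length at most $C(t+|w-1|)$, which proves (b).

(c) Up to an additive constant, $g_S(z)=\int\log|z-a|\,d\mu(a)$, where $\mu$ is the equilibrium measure of $S$. This measure is invariant under conjugation. For $\operatorname{Re}a\geqslant0$,

$$|z-a|\,|z-\bar a|=\big|z^2-2z\operatorname{Re}a+|a|^2\big|\leqslant\big||z|+a\big|^2 .$$

Therefore $g_S(z)\leqslant\phi(|z|)$. Now write $(1+\eta)\psi(w)=a+z$ with $a\in S$. Then $\psi(w)$ is a convex combination of $a$ and $z/\eta$, so

$$\log|w|\leqslant g_S(z/\eta)\leqslant\phi(|z|/\eta).$$

This is (c). □

### 2.2. A damped recurrence

We choose integers $M_j$, each dividing the next, and positive numbers $\eta,\eta_j$ such that

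$$4\leqslant M_1\leqslant\dots\leqslant M_\ell\leqslant1/g,\qquad \eta_1+\dots+\eta_\ell\leqslant\eta\leqslant\tfrac18 . \tag{1}$$

The case of one cheap and one accurate formula is $\ell=1$. Define

$$Q(w)=\sum_{j=1}^{\ell}\frac{\eta_j(w-1)}{1+M_j(w-1)},\qquad \Phi(w)=e^{\eta g}\,w\,(1+Q(w)).$$

The term $Q$ is the damping. It vanishes at $w=1$, which corresponds to slowly varying iterates.

Put $a=1-1/M$. For $|w|=1$,

$$\operatorname{Re}\frac{w-1}{1+M(w-1)}=\frac{1+a}{2M}\left|\frac{w-1}{w-a}\right|^2\geqslant\frac{\min(1,M|w-1|)^2}{8M}. \tag{2}$$

By the minimum principle, $\operatorname{Re}Q\geqslant0$ for $|w|\geqslant1$. In that region $|1+M(w-1)|\geqslant1$, so

$$|Q(w)|\leqslant\eta|w-1|,\qquad |Q(w)|\leqslant\sum_j\frac{2\eta_j}{M_j}\leqslant1,\qquad |\Phi(w)|\geqslant e^{\eta g}. \tag{3}$$

Let $g_*=\phi(d/(1+\eta))$. Concavity gives $(1-\eta)g\leqslant g_*\leqslant g$. Since $\Phi$ increases on $[1,\infty)$, there is a unique $R=e^\gamma>1$ with $\Phi(R)=e^{g_*}$. From

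$$g_*=\eta g+\gamma+\log(1+Q(R))$$

we get $\gamma\leqslant g\leqslant\frac14$. Then $0\leqslant Q(R)\leqslant2\eta\gamma$, and hence

$$g/2\leqslant(1-4\eta)g\leqslant\gamma\leqslant g. \tag{4}$$

The symbol of our iteration is

$$\Psi(\zeta)=d+(1+\eta)\,\psi(\Phi(R\zeta))=-\alpha\zeta+\sum_{i\geqslant0}\alpha_i\zeta^{-i}.$$

It is analytic in a neighbourhood of $|\zeta|\geqslant1/R$, its coefficients are real, $\alpha>0$, and $\Psi(1)=0$. Starting from $x_k=0$ for $k\leqslant0$, we compute

$$\alpha x_{k+1}=b-y_k+\sum_{i=0}^k\alpha_ix_{k-i},\qquad k\geqslant0, \tag{5}$$

where $y_k$ approximates $Jx_k$.

### 2.3. Extrapolated products

Split $\mathbb Z$ into the blocks $[iM_j,(i+1)M_j)$ of level $j$. For a sequence $x$, define $P_jx$ on each such block as the cubic polynomial in $k$ which best fits $x$, in the least squares sense, on the *preceding* block. With $P_0=I$ and $P_{\ell+1}=0$,

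$$x=\sum_{j=0}^{\ell}z^{(j)},\qquad z^{(j)}=(P_j-P_{j+1})x .$$

For $j\geqslant1$, the sequence $z^{(j)}$ is a single cubic on each block of level $j$, and this cubic is known when the block begins. Four products therefore serve the whole block.

Let $\mathrm{appr}_j$ denote a product of accuracy $\sigma_j$. Let $\chi_{j0},\dots,\chi_{j3}$ be an orthonormal basis of the real cubics on the current block of level $j$. Finally, put $L=\lceil1/g\rceil$ and define weights $f_i$ by

$$\sum_if_iz^i=\Big(\frac{1+z+\dots+z^{L-1}}{L}\Big)^4 .$$

*Algorithm. MF-EXTRAP*

```
* n is a multiple of M_ℓ, and x_k = 0 for k ≤ 0;
for k = 0, ..., n-1 do
   for each j = 1, ..., ℓ such that M_j divides k do
      write z^(j) = Σ_i χ_ji a_ji on the block starting at k;
      q_ji := appr_j(J * a_ji),  i = 0, ..., 3;
   endfor
   y_k := appr_0(J * z^(0)_k) + Σ_j Σ_i χ_ji(k) q_ji;
   compute x_(k+1) from (5);
endfor
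δ := Σ_i f_i x_(n-i);
```

The algorithm uses $n$ products of accuracy $\sigma_0$ and $4n/M_j$ products of accuracy $\sigma_j$ for each $j\geqslant1$.

*Remark 1*

If $S$ is a segment, a disc or an ellipse, then $\Psi$ is rational of degree at most $2(\ell+1)$. The recurrence is then short. The fits and the final average can be accumulated as running sums, so $O(\ell)$ vectors suffice. For a general $S$, recurrence (5) uses all earlier iterates.

## 3. CONVERGENCE ANALYSIS

### 3.1. Upper bound

*Theorem 1*

There are absolute constants $c_*\in(0,1)$ and $C$ with the following property. Let $J\in\mathcal J(S,d)$, assume (1), and suppose that

$$\sigma_{j-1}\leqslant c_*\eta_j^3\,r(1/M_j)\quad(1\leqslant j\leqslant\ell),\qquad \sigma_\ell\leqslant c_*\eta^3d. \tag{6}$$

Then, for all admissible errors, MF-EXTRAP returns $\delta$ with

$$\|b-J\delta\|\leqslant C\eta^{-3}\Big(e^{-(1-4\eta)gn}\|b\|+\sigma_\ell\|x_*\|\Big). \tag{7}$$

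Only the last condition in (6) involves $d$, and only the most accurate product appears in (7).

The proof uses three lemmas. Let $\Gamma$ be the circle $\zeta=e^{i\vartheta}/R$. For a two-sided sequence $v$ with transform $V(\zeta)=\sum_kv_k\zeta^{-k}$, we write

$$\|v\|_\Gamma^2=\sum_{k\in\mathbb Z}R^{2k}\|v_k\|^2=\frac1{2\pi}\int_0^{2\pi}\|V(\zeta)\|^2\,d\vartheta=\|V\|_\Gamma^2 .$$

We also put $m_j(\zeta)=\min(1,M_j|\zeta-1|)$. By (4), $|\zeta-1|\geqslant g/4$ on $\Gamma$.

*Lemma 2*

The matrix $J-\Psi(\zeta)I$ is invertible for $|\zeta|\geqslant1/R$. On $\Gamma$,

$$\|(J-\Psi I)^{-1}\|\leqslant\frac2{\eta^3d},\qquad m_j^4\,\|(J-\Psi I)^{-1}\|\leqslant\frac{C}{\eta\,\eta_j^2\,r(1/M_j)}, \tag{8}$$

$$|\Psi(\zeta)|\leqslant Cd\,(|\zeta-1|/g)^3. \tag{9}$$

*Proof.* Put $w=R\zeta$ and $t=\log|\Phi(w)|$. The field of values of $G$ lies in $S$, so Lemma 1(c) gives

$$\|(J-\Psi I)^{-1}\|\leqslant\frac1{\eta\,r(t)} .$$

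Since $t\geqslant\eta g$, we have $r(t)\geqslant\eta^2d/2$. This proves invertibility and the first bound.

For $\zeta\in\Gamma$, inequalities (2) and (3) give

$$t\geqslant\eta g+\tfrac12\operatorname{Re}Q(w)\geqslant\eta g+\frac{\eta_j}{16M_j}\min(1,M_j|w-1|)^2 .$$

As $|\zeta-w|\leqslant g$, we have $m_j\leqslant\min(1,M_j|w-1|)+M_jg$. Using $M_jg\leqslant1$, we deduce that $\eta_jm_j^2/M_j\leqslant32t$. Lemma 1(a) now yields $r(t)\geqslant c\,\eta_j^2m_j^4\,r(1/M_j)$, which proves the second bound.

Finally, (3) gives $|\Phi(w)-1|\leqslant C(g+|w-1|)\leqslant C|\zeta-1|$ on $\Gamma$. Lemma 1(b), applied at the scale $g$, gives (9). □

*Lemma 3*

If $\|v\|_\Gamma<\infty$, then for $1\leqslant j\leqslant\ell$,

$$\|v-P_jv\|_\Gamma\leqslant C\|m_j^4V\|_\Gamma .$$

*Proof.* Put $M=M_j$. Let $I$ be a block and $I^-$ the preceding one, and denote unweighted $\ell^2$ norms by subscripts.

Every cubic $q$ satisfies $\|q\|_I\leqslant C\|q\|_{I^-}$, uniformly for $M\geqslant4$. Indeed, after rescaling $I^-$ to $[0,1)$, the normalized Gram matrices of the four monomials are positive definite and converge to the Hilbert matrix. The normalized Gram matrices on $I$ are bounded. Consequently

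$$\|v-P_jv\|_I\leqslant C\|v\|_{I^-\cup I}.$$

The left side does not change if we subtract a cubic from $v$. Subtract the one which interpolates $v$ at the first four points of $I^-$. Four summations bound the remainder by $(2M)^4\|\nabla^4v\|_{I^-\cup I}$, where $\nabla$ is the backward difference.

The weight $R^k$ varies by a factor at most $e^2$ on $I^-\cup I$. Summing over blocks therefore gives both

$$\|v-P_jv\|_\Gamma\leqslant C\|V\|_\Gamma,\qquad \|v-P_jv\|_\Gamma\leqslant CM^4\|(\zeta-1)^4V\|_\Gamma .$$

Split $V$ into its restrictions to $M|\zeta-1|>1$ and $M|\zeta-1|\leqslant1$. Apply the first bound to the first part and the second bound to the second. □

Let $\nu_k=y_k-Jx_k$ for $0\leqslant k<n$. For the analysis, continue (5) with exact products, so that $\nu_k=0$ for all other $k$. Put $e_k=x_k-x_*$ for every $k\in\mathbb Z$, and define

$$h(\zeta)=\frac{\zeta}{\zeta-1},\qquad B(\zeta)=h(\zeta)b-\sum_k\nu_k\zeta^{-k}.$$

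*Lemma 4*

The transform $E$ of $e$ converges absolutely on $\Gamma$, and $(J-\Psi I)E=B$ there.

*Proof.* By Lemma 2, the function $X=(J-\Psi I)^{-1}B$ is analytic in a neighbourhood of $|\zeta|\geqslant1/R$, apart from a simple pole at $1$. It vanishes at infinity. Comparing coefficients at infinity with (5) shows that $X=\sum_{k\geqslant0}x_k\zeta^{-k}$ for large $\zeta$.

Since $\Psi(1)=0$, the residue of $X$ at $1$ is $x_*$. Hence $X-hx_*=\sum_{k\geqslant0}e_k\zeta^{-k}$ converges absolutely on $\Gamma$. On $\Gamma$ we also have $hx_*=\sum_{k<0}e_k\zeta^{-k}$, because $e_k=-x_*$ for $k<0$. Thus $E=X$ on $\Gamma$. □

*Proof of Theorem 1.* We first bound the errors in the products and then the residual.

1. Write $\nu=\sum_j\nu^{(j)}$, where $\nu^{(j)}$ is the error made at level $j$. Clearly $\|\nu_k^{(0)}\|\leqslant\sigma_0\|z_k^{(0)}\|$. On a block $I\subset[0,n)$ of level $j\geqslant1$, orthonormality gives

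$$\sum_{k\in I}\|\nu_k^{(j)}\|^2=\sum_i\|q_{ji}-Ja_{ji}\|^2\leqslant\sigma_j^2\sum_{k\in I}\|z_k^{(j)}\|^2 .$$

The weight $R^k$ varies by a factor at most $e$ on a block. Hence $\|\nu^{(j)}\|_\Gamma$ is at most $C\sigma_j$ times the weighted norm of $z^{(j)}$ on $[0,n)$.

2. The operators $P_0,\dots,P_\ell$ reproduce constants. For $1\leqslant j\leqslant\ell$ we therefore have

$$z^{(j-1)}=(e-P_je)-(e-P_{j-1}e).$$

The last term vanishes for $j=1$, and $m_{j-1}\leqslant m_j$ for $j\geqslant2$. Lemmas 3 and 4, with (8) and (6), give

$$\|\nu^{(j-1)}\|_\Gamma\leqslant C\sigma_{j-1}\|m_j^4E\|_\Gamma\leqslant Cc_*\frac{\eta_j}{\eta}\|B\|_\Gamma .$$

3. At the last level, $z^{(\ell)}=x_*+P_\ell e$. By (4), $\sum_{k<n}R^{2k}\leqslant R^{2n}/g$. Using Lemma 3 and the first bound in (8), we get

$$\|\nu^{(\ell)}\|_\Gamma\leqslant Cc_*\|B\|_\Gamma+C\sigma_\ell\,g^{-1/2}R^n\|x_*\| .$$

4. We have $\|B\|_\Gamma\leqslant g^{-1/2}\|b\|+\|\nu\|_\Gamma<\infty$. Sum the preceding estimates, use $\sum_j\eta_j\leqslant\eta$, and choose $c_*$ small enough to absorb the terms in $\|B\|_\Gamma$. This gives

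$$\|B\|_\Gamma\leqslant Cg^{-1/2}\big(\|b\|+\sigma_\ell R^n\|x_*\|\big). \tag{10}$$

5. The final average is represented by

$$f(\zeta)=\sum_if_i\zeta^{n-i}=\zeta^n\left(\frac{1-\zeta^{-L}}{L(1-\zeta^{-1})}\right)^4 .$$

Since $R^L\leqslant e^2$, we have $|f|\leqslant CR^{-n}(g/|\zeta-1|)^4$ on $\Gamma$. Moreover, $\|g/(\zeta-1)\|_\Gamma^2=g^2/(1-R^{-2})\leqslant Cg$. Together with (9), this yields

$$\|f\|_\Gamma\leqslant C\sqrt g\,R^{-n},\qquad \|f\Psi\|_\Gamma\leqslant Cd\sqrt g\,R^{-n}.$$

The weights $f_i$ sum to one, so Lemma 4 gives

$$J\delta-b=\sum_if_iJe_{n-i}=\frac1{2\pi}\int_0^{2\pi}f\,(\Psi E+B)\,d\vartheta .$$

By the Cauchy–Schwarz inequality and (8), the norm of this vector is at most $C\eta^{-3}\sqrt g\,R^{-n}\|B\|_\Gamma$. Inserting (10) and (4) proves (7). □

### 3.2. Lower bounds

We consider deterministic methods which know $S$, $d$ and $b$, and have access to $J$ only through products $Jv$. The vectors $v$ may be arbitrary. Part (a) below is a standard consequence of Nemirovsky's adversary argument [14] and the Bernstein–Walsh inequality; see Reference 15 for randomized methods. We prove it because we need its leading constant and because the same construction gives (b).

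*Theorem 2*

Let the dimension be at least $2n+3$, and fix a deterministic method.

(a) If it uses at most $n$ exact products, there are $J\in\mathcal J(S,d)$ and a unit vector $b$ for which
$$\|b-J\delta\|\geqslant e^{-(n+1)g}.$$

(b) Let $d\leqslant\sigma\leqslant1$. If it uses at most $n$ exact products and any finite number of products of accuracy $\sigma$, there are $J\in\mathcal J(S,d)$, a unit vector $b$ and admissible errors for which
$$\|b-J\delta\|\geqslant\exp\big(-C(n+1)\,g/\phi(\sigma)\big).$$

For (b) we use the part of $S$ which the cheap products cannot resolve, namely $S_\sigma=S\cap\{|z|\leqslant\sigma\}$.

*Lemma 5*

For $d\leqslant\sigma\leqslant1$, we have $g_{S_\sigma}(-d)\leqslant Cg/\phi(\sigma)$.

*Proof.* The set $S_\sigma$ contains a segment of length $\sigma$ with an endpoint at $0$. Comparison with this segment gives $g_{S_\sigma}\leqslant2$ on $|z|\leqslant\sigma$.

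Put $t=\phi(\sigma/C_1)$. For a large enough absolute constant $C_1$, Lemma 1 shows that $t\leqslant1$ and that $|\psi(e^s)|\leqslant\sigma$ on the half-disc $\operatorname{Re}s>0$, $|s|\leqslant t$. The function $s\mapsto g_{S_\sigma}(\psi(e^s))$ is harmonic on this half-disc and is at most $2$. It tends to zero on the diameter, since the limit points of $\psi(e^s)$ there lie in $S_\sigma$.

At a real point $s$, the harmonic measure of the semicircle is $(4/\pi)\arctan(s/t)$. If $g<t$, taking $s=g$ gives $g_{S_\sigma}(-d)\leqslant3g/t$. If $g\geqslant t$, the same inequality follows from the bound $2$. Finally, concavity gives $t\geqslant\phi(\sigma)/C_1$. □

*Proof of Theorem 2.* Take $S'=S$ in (a) and $S'=S_\sigma$ in (b). Put $K=d+S'$ and $g'=g_{S'}(-d)$. Let $\omega$ be the harmonic measure of the exterior of $K$, seen from $0$.

If $q$ is a polynomial of degree at most $n+1$ with $q(0)=1$, then $\log|q|-(n+1)g_K$ is subharmonic outside $K$, including at infinity. Hence

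$$-(n+1)g'\leqslant\int\log|q|\,d\omega\leqslant\log\|q\|_{L^2(\omega)}. \tag{11}$$

The measure $\omega$ is invariant under conjugation and has infinite support, so its orthonormal polynomials are real. Let $H$ represent, in this basis, the compression of multiplication by $z$ to the polynomials of degree at most $n+1$. It is a real upper Hessenberg matrix with indices $0,\dots,n+1$. Its field of values lies in $K$, and $\|H-dI\|\leqslant\max_{S'}|z|$. By (11),

$$\|(1,0,\dots,0)^{\mathrm T}-Hy\|\geqslant e^{-(n+1)g'}\qquad\text{whenever }y_{n+1}=0. \tag{12}$$

We construct orthonormal columns $U=(u_0,\dots,u_{n+1})$ during the run, and set

$$b=u_0,\qquad J=dI+U(H-dI)U^{\mathrm T}\in\mathcal J(S,d).$$

We may assume that exactly $n$ exact products are requested. When the $i$th request $v_i$ arrives, choose $u_i$ orthogonal to $u_0,\dots,u_{i-1}$ and to $v_1,\dots,v_i$. All later columns will also be orthogonal to $v_i$. As $H$ is Hessenberg, $Jv_i$ is then determined by $u_0,\dots,u_i$, and we return it. In (b), every cheap request $v$ is answered by $dv$. This is admissible because $\|J-dI\|\leqslant\sigma$.

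Once $\delta$ is returned, choose $u_{n+1}$ orthogonal to the earlier columns, to the $v_i$ and to $\delta$. The dimension permits all these choices. Now

$$U^{\mathrm T}(b-J\delta)=(1,0,\dots,0)^{\mathrm T}-HU^{\mathrm T}\delta,$$

and (12) applies. This proves (a), and Lemma 5 gives (b). □

## 4. COST OF APPROXIMATING THE JACOBIAN

Let $0<\xi\leqslant\frac12$. Since $\|x_*\|\leqslant\|b\|/d$ and $M_\ell\leqslant1/g$, Theorem 1 has the following consequence. If (1) and (6) hold and $\sigma_\ell\leqslant c\eta^3d\xi$, then $\|b-J\delta\|\leqslant\xi\|b\|$ for some multiple $n$ of $M_\ell$ with

$$n\leqslant\frac{\log(1/\xi)+3\log(1/\eta)+C}{(1-4\eta)g}. \tag{13}$$

For $b=-F(u)\neq0$, this is the inexact Newton condition. It gives $F^{\mathrm T}J\delta\leqslant-(1-\xi)\|F\|^2$, so $\delta$ is a descent direction.

### 4.1. Finite difference schemes

Fix $p\geqslant2$. Suppose that $F$ is $C^{p+1}$ on the closed unit ball about $u$, with derivatives of orders $2$ to $p+1$ bounded by $D$. Suppose also that each evaluation has error at most $\varepsilon$. By scaling, it suffices to approximate $Jv$ for unit vectors $v$.

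The one-sided quotient with step $\varepsilon^{1/2}$ costs one new evaluation and has accuracy $(2+D/2)\varepsilon^{1/2}$. For the accurate product, interpolate $t\mapsto F(u+tv)$ at $p+1$ nodes which include $0$ and have spacing $\varepsilon^{1/(p+1)}$, and differentiate at $0$. This costs $p$ new evaluations. By Taylor's formula, its accuracy is $C_{p,D}\,\varepsilon^{p/(p+1)}$ for small $\varepsilon$. The centred quotient is the case $p=2$ with symmetric nodes.

*Corollary 1*

For every $\theta\in(0,1)$ there is $c_0=c_0(\theta,p,D)>0$ with the following property. If $F'(u)\in\mathcal J(S,d)$ and

$$d\leqslant c_0,\qquad \xi\leqslant c_0,\qquad \varepsilon^{p/(p+1)}\leqslant c_0\,d\,\xi,$$

then MF-EXTRAP reaches relative residual $\xi$ with at most

$$(1+\theta)\,\frac{\log(1/\xi)}{g}$$

evaluations of $F$. In sufficiently high dimension, no deterministic method can guarantee this residual with fewer than $g^{-1}\log(1/\xi)-1$ evaluations, even for affine $F$ evaluated exactly.

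*Proof.* Take $\ell=1$, $\eta_1=\eta=\theta/16$ and $M_1=\lceil4p/\eta\rceil$. Use the one-sided quotient at level $0$ and the formula of order $p$ at level $1$.

By Lemma 1(a), $g\leqslant2\sqrt d$ and $r(1/M_1)\geqslant1/(4M_1^2)$. Thus, for small $c_0$, conditions (1) and (6) hold and $\sigma_1\leqslant c\eta^3d\xi$. The number of evaluations is at most

$$1+n(1+4p/M_1)\leqslant1+(1+\eta)n .$$

Since $(1+\eta)/(1-4\eta)\leqslant1+\theta/2$, the bound follows from (13) after decreasing $c_0$.

For affine $F$, an evaluation at $u+v$ is equivalent to the product $Jv$. Theorem 2(a) gives the last assertion. □

For a fixed tolerance, the centred formula thus extends the admissible range from $1/d\lesssim\varepsilon^{-1/2}$ to $1/d\lesssim\varepsilon^{-2/3}$ without doubling the work. Higher orders bring the exponent arbitrarily close to $-1$ at the same leading cost.

### 4.2. Frequency of the accurate products

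*Corollary 2*

Let $J\in\mathcal J(S,d)$, $d\leqslant\sigma\leqslant c$ and $0<\xi\leqslant\frac12$. Relative residual $\xi$ can be reached with at most $Cg^{-1}\log(1/\xi)$ products of accuracy $\sigma$ and at most

$$C\,\phi(\sigma)\,\frac{\log(1/\xi)}{g}$$

products of accuracy $cd\xi$. In sufficiently high dimension, every deterministic method needs at least $c\,\phi(\sigma)g^{-1}\log(1/\xi)-1$ accurate products in the worst case, even if these are exact and the cheap ones are free.

*Proof.* Take $\ell=1$, $\eta_1=\eta=\frac18$ and $M_1=\lfloor1/\phi(C_2\sigma)\rfloor$, with $C_2=512/c_*$. For small $\sigma$ we have $4\leqslant M_1\leqslant1/g$. Also $r(1/M_1)\geqslant C_2\sigma$, which gives the first condition in (6). Concavity gives $1/M_1\leqslant2C_2\phi(\sigma)$. Apply (13) and Theorem 2(b). □

The optimal fraction is therefore of order $\sqrt\sigma$ for the segment $[0,1]$ and of order $\sigma$ for the disc.

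### 4.3. Several levels of accuracy

*Corollary 3*

Let $J\in\mathcal J(S,d)$, $0<\eta\leqslant\frac18$, $g\leqslant\eta/2$ and $e^{-1/g}\leqslant\xi\leqslant\frac12$. Relative residual $\xi$ can be reached with at most

$$(1+C\eta)\,\frac{\log(1/\xi)+C\log(1/\eta)}{g}$$

products, whose accuracies $\sigma$ are such that the mean of $\log(1/\sigma)$ is at most $C\log(1/\eta)$.

*Proof.* Take $M_j=2^{j-1}\lceil1/\eta\rceil$ and $\eta_j=2^{-j}\eta$. Let $\ell$ be the largest index with $M_\ell\leqslant1/g$. Choose

$$\sigma_{j-1}=\frac{c_*\eta_j^3}{4M_j^2}\quad(1\leqslant j\leqslant\ell),\qquad \sigma_\ell=c\eta^3d\xi .$$

Then (1) and (6) hold. The number of products is at most $n(1+8\eta)$, so (13) gives the count.

For $j<\ell$ we have $\log(1/\sigma_j)\leqslant C(j+\log(1/\eta))$. These levels contribute at most $Cn\log(1/\eta)$ to the sum of the logarithms. The last level has $4n/M_\ell\leqslant8gn$ products. Since $g\log(1/d)\leqslant2\sqrt d\log(1/d)\leqslant2$ and $g\log(1/\xi)\leqslant1$, it obeys the same bound. There are at least $n$ products, which proves the claim. □

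## 5. CONCLUSIONS

For positive real Jacobians with a known convex enclosure, the accurate difference formula is needed for only a small fraction of the products, however large the condition number. The accurate products set the limiting accuracy, while the cheap products determine how often they must be used. This yields high-order accuracy with the leading worst-case cost of exact differentiation.

The method needs $S$ and $d$ in advance, as Chebyshev iteration does. Its optimality is over the class $\mathcal J(S,d)$, and GMRES may be faster on a particular matrix. We have neither optimized the constants nor tested the method numerically, and rounding errors in the vector updates are outside our model. We do not know whether the same counts can be reached by a method which estimates the enclosure during the iteration.
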